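\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\def\RD{\mathrm{RD}}
\def\pr{\mathrm{pr}}
\def\EE{\mathbb{E}}

\title{Sharp Cornfield conditions for the risk difference\\ with any number of confounder categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cornfield conditions say how strong an unmeasured confounder must be to account for an observed association. For the risk difference, the conditions of Ding and VanderWeele lose a factor $K-1$ when the confounder has $K$ categories. We improve them in three ways. First, we find the exact joint condition in their parameters. Second, we show that a confounder which removes an observed risk difference $\RD$ has a dichotomization whose risk differences with the exposure and the outcome multiply to at least $\RD/\min\{K-1,(1+o(1))\log(1/\RD)\}$. We determine the best possible threshold for every $K$ and $\RD$. We also determine the best thresholds for the smaller and the larger of the two risk differences, and these are the same for all $K\ge3$. Third, when the exposure has no effect in any stratum, we find the exact threshold for the product for every $K$ and every observed two-by-two table. In the smoking and lung cancer example with half the population exposed, this threshold retains $62\%$ of its binary value even for a continuous confounder.
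\end{abstract}

\section{Categorical Confounders and the Cornfield Question}

An association found in an observational study may be the work of a common cause that nobody measured. \citet{Fisher} suggested that genotype plays this part for smoking and lung cancer, and \citet{Cornfield} replied by calculating how strong such a cause would have to be. For a binary confounder, the answer on the risk difference scale is an identity: the exposure-confounder and confounder-outcome risk differences must multiply to the observed one.

A genotype, however, is not binary. \citet{DV14} gave conditions for a confounder with $K$ categories, in which the observed risk difference is divided by $K-1$. Ten biallelic loci already give $K=3^{10}$, and little then remains of those conditions. This suggests a second question. If a confounder with many categories explains away an association, must some binary feature of it be a strong confounder?

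We show that it must, and we find exactly how strong. The main results are Theorem~\ref{thm:main}, which uses the same null hypothesis as \citet{DV14}, and Theorem~\ref{thm:exact}, which is exact for each observed table.

\section{Notation and Definitions}

Let $E$ and $D$ be a binary exposure and a binary outcome. Write $p=1-q=\pr(E=1)$, $r_e=\pr(D=1\mid E=e)$, $r=pr_1+qr_0$ and $\RD_{ED}=r_1-r_0$. We call $(p,r_0,r_1)$ the observed table, and assume $0<p<1$ and $0<r_0<r_1<1$.

The unmeasured confounder $U$ has at most $K$ categories, and $0<\pr(E=1\mid U)<1$. By $K=\infty$ we mean that $U$ is unrestricted, possibly continuous or multivariate; sums are then integrals and maxima are suprema. Put $P_e(k)=\pr(U=k\mid E=e)$ and $m_e(k)=\pr(D=1\mid E=e,U=k)$. If exposure is ignorable given $U$, the average causal effect is
$\tau=\sum_k\{m_1(k)-m_0(k)\}\pr(U=k)$. Because $\pr(U=k)=pP_1(k)+qP_0(k)$, the bias is
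\begin{equation}\label{eq:bias}
\Delta=\RD_{ED}-\tau=q\Delta_1+p\Delta_0,\qquad \Delta_e=\sum_k\{P_1(k)-P_0(k)\}m_e(k).
\end{equation}
We use two null hypotheses, of which the second implies the first.

\begin{assumption}\label{as:weak}
There is no effect on average: $\tau=0$.
\end{assumption}

\begin{assumption}\label{as:strong}
There is no effect in any stratum: $m_1=m_0$.
\end{assumption}

A \emph{dichotomization} of $U$ is a nonconstant indicator $V=1(U\in S)$, such as carrier status or a risk score above a cutpoint. Its risk differences are
\begin{align*}
\RD_{EV}&=\pr(V=1\mid E=1)-\pr(V=1\mid E=0),\\
\RD_{VD|e}&=\pr(D=1\mid V=1,E=e)-\pr(D=1\mid V=0,E=e),
\end{align*}
and $\RD_{VD}$, defined like $\RD_{VD|e}$ without conditioning on $E$. All of them change sign when $V$ is replaced by $1-V$. We never assume that $V$ suffices to control confounding. By \eqref{eq:bias} applied to $V$, standardizing on $V$ lowers the crude risk difference by $\RD_{EV}(q\RD_{VD|1}+p\RD_{VD|0})$. The products $\RD_{EV}\RD_{VD|e}$ therefore measure the confounding that can be seen through $V$.

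\section{Cornfield Conditions with a Reference Category}

For a binary confounder, Assumption~\ref{as:strong} gives the identity of \citet{Cornfield},
\begin{equation}\label{eq:binary}
\RD_{EU}\RD_{UD}=\RD_{ED},
\end{equation}
whose practical use was discussed by \citet{Poole}. For categories $0,\ldots,K-1$, let
\[
A=\max_{k\ge1}|P_1(k)-P_0(k)|,\qquad B=\max_{e}\max_{k\ge1}|m_e(k)-m_e(0)|.
\]
Theorem 2 of \citet{DV14} states that, for $K\ge3$, Assumption~\ref{as:weak} forces
\begin{equation}\label{eq:DV}
A\ge\frac{\RD_{ED}}{K-1},\qquad B\ge\frac{\RD_{ED}}2,\qquad
\max(A,B)\ge\max\Big\{\Big(\frac{\RD_{ED}}{K-1}\Big)^{1/2},\frac{\RD_{ED}}2\Big\}.
\end{equation}
\citet{DV16} treated nonzero effects, and gave the dependence on $K$ as a reason to prefer sensitivity parameters on the ratio scale. Bounds on the difference scale with other parameters were later obtained by \citet{SH} and, from H\"older's inequality, by \citet{Assaad}. These measure the confounder's two associations separately. \citet{Arah} bounded the bias of a categorical confounder when two of the three sets of quantities in the bias formula are known.

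We first complete \eqref{eq:DV} to an exact condition on the pair $(A,B)$. Define
\[
M_K(A,B)=\max_{i=0,\ldots,K-1}\big[B\min(1,iA)+\min(B,1-B)\min\{1,(K-1-i)A\}\big].
\]

\begin{theorem}\label{thm:AB}
Let $2\le K<\infty$. Under Assumption~\ref{as:weak}, $\RD_{ED}\le M_K(A,B)$. Conversely, for any $A',B'\in(0,1]$, every positive number below $M_K(A',B')$ is the value of $\RD_{ED}$ for some distribution satisfying Assumption~\ref{as:strong}, $A\le A'$ and $B\le B'$.
\end{theorem}

Since $M_K(A,B)\le\min\{(K-1)AB,2B\}$, Theorem~\ref{thm:AB} implies all of \eqref{eq:DV}. It also shows that the last threshold in \eqref{eq:DV}, although stated to be sharp, is not always so. For instance, $M_3(A,B)\le\max(A,B)$, so three categories require $\max(A,B)\ge\RD_{ED}$. This is stronger than \eqref{eq:DV} when $\RD_{ED}>1/2$.

The factor $K-1$ cannot be removed as long as $A$ is the parameter. Splitting each nonreference category at random into $N$ equal parts divides $A$ by $N$, and changes neither $B$ nor the bias. We therefore turn to dichotomizations.

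\section{Dichotomized Cornfield Conditions for the Average Effect}

For $0<x\le1$ and $K\ge3$, define
\[
F_K(x)=x\big\{1+(K-2)(1-x^{1/(K-2)})\big\},\qquad F_\infty(x)=x\{1+\log(1/x)\}.
\]
Set $F_K(0)=0$, and $F_K(x)=1$ for $x>1$. Each $F_K$ is concave and is strictly increasing on $[0,1]$, and $F_K$ increases to $F_\infty$.

\begin{theorem}\label{thm:main}
Let $3\le K\le\infty$, and suppose Assumption~\ref{as:weak} holds. With maxima taken over dichotomizations $V$ of $U$ and $e\in\{0,1\}$,
\begin{align}
\max_{V,e}\ \RD_{EV}\RD_{VD|e}&\ge F_K^{-1}(\RD_{ED}),\label{eq:prod}\\
\max_{V,e}\ \min(\RD_{EV},\RD_{VD|e})&\ge1-(1-\RD_{ED})^{1/2},\label{eq:min}\\
\max_{V,e}\ \max(\RD_{EV},\RD_{VD|e})&\ge\nu,\label{eq:max}
\end{align}
where $\nu\in(0,1)$ solves $\nu^2(2-\nu)=\RD_{ED}$. For every $K$ and every value of $\RD_{ED}$ in $(0,1)$, each right-hand side is the infimum of the left-hand side over all such distributions.
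\end{theorem}

Condition \eqref{eq:prod} is the counterpart of \eqref{eq:binary}. With $\ell=\log(1/\RD_{ED})$,
\[
F_K^{-1}(\RD_{ED})\ge\frac{\RD_{ED}}{\min\{K-1,\ 1+\ell+(2\ell)^{1/2}\}},
\]
because $F_K(x)\le\min\{(K-1)x,F_\infty(x)\}$ and $\log\{1+\ell+(2\ell)^{1/2}\}\le(2\ell)^{1/2}$. Thus the loss from additional categories stops growing at about $\log(1/\RD_{ED})$. Since $F_\infty^{-1}(\RD_{ED})\sim\RD_{ED}/\ell$ as $\RD_{ED}\to0$, this logarithm cannot be avoided.

The thresholds in \eqref{eq:min} and \eqref{eq:max} exceed $\RD_{ED}/2$ and $(\RD_{ED}/2)^{1/2}$, the values in \eqref{eq:DV} at $K=3$. For dichotomizations, the three-category thresholds therefore hold for every confounder. Moreover, in \eqref{eq:prod} and \eqref{eq:min} one and the same binary variable carries both associations. Conditions on separately maximized parameters do not assert this, since one feature of $U$ might predict the exposure while another predicts the outcome.

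The next result uses the whole observed table and allows any value of $\tau$. Put $h_1=r_1$, $h_0=1-r_0$ and
\[
\Gamma(a,b,h)=a\min(b,h)+\min\{ab(1-a),\ a(1-h),\ (1-a)h\}.
\]

\begin{theorem}\label{thm:table}
Fix an observed table, and let $3\le K\le\infty$.

{\rm(a)} Let $\kappa_0,\kappa_1>0$. If $\RD_{EV}\RD_{VD|e}\le\kappa_e$ for all $V$ and $e$, then
\begin{equation}\label{eq:tableprod}
\Delta\le qh_1F_K(\kappa_1/h_1)+ph_0F_K(\kappa_0/h_0).
\end{equation}

{\rm(b)} Let $a,b\in(0,1]$. If $\RD_{EV}\le a$ and $\RD_{VD|e}\le b$ for all $V$ and $e$, then
\begin{equation}\label{eq:tableab}
\Delta\le q\,\Gamma(a,b,h_1)+p\,\Gamma(a,b,h_0).
\end{equation}
In each case, every nonnegative number below the bound is the bias of a confounder that reproduces the table and obeys the stated limits on its risk differences. Three categories suffice in {\rm(b)}. In {\rm(a)}, $2K-2$ categories suffice if $K<\infty$, and finitely many if $K=\infty$.
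\end{theorem}

For an unrestricted confounder, subtracting either bound from $\RD_{ED}$ thus gives the sharp lower bound on the causal effect under the corresponding limits.

In terms of $a$ and $b$, Corollary 2 of \citet{Assaad} yields $\Delta\le2ab$, and hence the weaker form $(\RD_{ED}/2)^{1/2}$ of the threshold in \eqref{eq:max}. From \eqref{eq:tableab} we get instead
\begin{equation}\label{eq:rare}
\Delta\le ab(2-a),\qquad \Delta\le a(b+r_1).
\end{equation}
When the outcome is rare relative to $b$, the second inequality nearly halves $2ab$ and essentially restores the bound $ab$ for a binary confounder. Part (a) can be informative when any bound in $a$ and $b$ is not: the confounders that approach \eqref{eq:tableprod} in Appendix C need $a$ near $1$ and $b$ at least about $\max(h_0,h_1)$, however small $\kappa_0$ and $\kappa_1$ are.

\section{Dichotomized Cornfield Conditions under Conditional Independence}

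Under Assumption~\ref{as:strong}, the setting of \eqref{eq:binary}, we can solve the problem completely. For $\theta,\eta\in(0,1]$, let
\[
T(\theta,\eta)=\frac{(1-\theta)(1-\eta)}{1-\theta\eta},\qquad
\Phi_K(\theta,\eta)=1+(K-2)\,T\big(\theta^{1/(K-2)},\eta^{1/(K-2)}\big),
\]
and $\Phi_\infty(\theta,\eta)=1-\log\theta\log\eta/\log(\theta\eta)$. Both fractions are read as zero at $\theta=\eta=1$.

\begin{theorem}\label{thm:exact}
Fix an observed table, and let $3\le K\le\infty$. The equation
\begin{equation}\label{eq:root}
\kappa\,\Phi_K\Big(\frac{p\kappa}{r},\frac{q\kappa}{1-r}\Big)=\RD_{ED}
\end{equation}
has exactly one root $\kappa_K^*$ in $(0,\RD_{ED})$. Under Assumption~\ref{as:strong},
\begin{equation}\label{eq:exact}
\max_V\ \RD_{EV}\RD_{VD}\ge\kappa_K^*.
\end{equation}
Moreover, $\kappa_K^*$ is the infimum of the left-hand side over all confounders with at most $K$ categories that satisfy Assumption~\ref{as:strong} and reproduce the table.
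\end{theorem}

Because $\Phi_K(\theta,\eta)\le1+\log(1/\theta)$, equation \eqref{eq:root} implies
\[
\frac{\kappa_K^*}{\RD_{ED}}\ge\frac{F_\infty^{-1}(\pi)}{\pi},\qquad \pi=\frac{p\,\RD_{ED}}{r}.
\]
Here $\pi$ is the crude population attributable fraction, which depends only on $p$ and the relative risk. With these two quantities fixed, identity \eqref{eq:binary} survives up to a constant factor, however rare the outcome and however many categories $U$ has.

The proofs of \eqref{eq:prod}, \eqref{eq:min}, \eqref{eq:tableprod} and \eqref{eq:exact} use only dichotomizations that separate higher from lower outcome risks. If $U$ is ordinal and the risks are monotone in $U$, it is enough to examine its $K-1$ cutpoints.

\section{Illustrations}

Both examples use the figures from \citet{HH} quoted by \citet{DV14}, and ignore sampling error. The values of $p$ are illustrative.

\begin{example}
For smoking and lung cancer, the relative risk is $10.7$ and $\RD_{ED}=0.094\%$. Table~\ref{tab} gives the required products as fractions of $\RD_{ED}$. The rows concern different parameters, but each would equal one for a binary confounder. The first row tends to zero, whereas the others level off.

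Suppose that genotype, described in any amount of detail, makes smoking and lung cancer conditionally independent. With $p=1/2$, some binary genetic trait must then have a product of about $0.62\,\RD_{ED}$ or more. The fraction is $0.54$ for $p=1/4$ and $0.66$ for $p=3/4$.

Under Assumption~\ref{as:weak} alone, \eqref{eq:rare} requires some binary trait to have a risk difference of at least $3.01\%$ with smoking or with lung cancer, for all $p$ and $K$. The threshold for a binary confounder is $3.07\%$. By comparison, \eqref{eq:DV} requires $\max(A,B)\ge2.17\%$ for one locus and only $0.60\%$ for three.
\end{example}

\begin{table}[ht]
\centering
\caption{Required product of risk differences, divided by $\RD_{ED}$, in Example 1}\label{tab}
\smallskip
\begin{tabular}{lcccc}
 & $K=3$ & $K=10$ & $K=100$ & $K=\infty$\\ \hline
$AB$, Assumption~\ref{as:weak} & 0.50 & 0.11 & 0.01 & 0\\
Condition \eqref{eq:prod}, Assumption~\ref{as:weak} & 0.50 & 0.16 & 0.10 & 0.10\\
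Condition \eqref{eq:exact}, Assumption~\ref{as:strong}, $p=1/2$ & 0.71 & 0.62 & 0.62 & 0.62
\end{tabular}
\end{table}

\begin{example}
For smoking and coronary death, the relative risk is $1.7$ and $\RD_{ED}=0.013\%$. \citet{Poole} considered bad temper as a binary confounder, for which the larger of the two risk differences would have to reach $\RD_{ED}^{1/2}=1.14\%$. Temper is more plausibly a graded trait. By \eqref{eq:rare}, the threshold for its dichotomizations is still at least $1.12\%$, whatever the number of grades.
\end{example}

\section{Discussion}

Our results bear on two points raised by \citet{DV14}. The first is whether a binary confounder is the worst case, as \citet{WK} found for matched pairs. On the difference scale it is not, and Theorems~\ref{thm:main} and~\ref{thm:exact} say exactly how much worse a general confounder can be than its strongest dichotomization. The second is the choice of scale. The collapse of \eqref{eq:DV} for large $K$ comes from examining one category at a time, and so is not in itself a reason to avoid risk differences.

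Logarithmic losses from dichotomization are known in information theory. \citet{Bhatt} proved them for mutual information. \citet{Pensia} proved them for a class of divergences, using a reverse Markov inequality with a loss of order $\min\{K,\log(1/x)\}$ for a variable with mean $x$. Those results hold up to constants and concern a single association. Lemma~\ref{lem:main} below concerns a product of two associations and is exact. Its proof starts from the usual decomposition of a covariance over level sets, and the geometric weights in Appendix C are the equal-revenue distribution familiar from auction theory. \citet{Gabriel} studied a different question, namely when adjustment for a given dichotomization reduces bias.

Two limitations remain. With both the table and a finite $K$ fixed, we have shown that \eqref{eq:tableprod} is approached with $2K-2$ categories, and we have not found the exact bound for $K$ categories. Also, our extremal confounders have strata in which exposure is nearly certain or nearly impossible, so a known limit on the exposure probabilities may raise the thresholds.

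\newpage
\begin{center}\bfseries\Large Supplementary Materials\end{center}

\section*{Appendix A}

We begin with the condition on $(A,B)$.

\begin{proof}[Proof of Theorem~\ref{thm:AB}]
Put $m=qm_1+pm_0$, $\gamma_k=m(k)-m(0)$ and $\alpha_k=P_1(k)-P_0(k)$. By \eqref{eq:bias}, Assumption~\ref{as:weak} gives $\RD_{ED}=\sum_{k\ge1}\alpha_k\gamma_k$, which is Lemma 1 of \citet{DV14}. Let $x$ and $y$ be the sums over $k\ge1$ of the positive and negative parts of $\alpha_k$. If $i$ of these $\alpha_k$ are positive, then
\begin{equation}\label{eq:xy}
x\le\min(1,iA),\qquad y\le\min\{1,(K-1-i)A\}.
\end{equation}
The numbers $u=\max_{k\ge0}\gamma_k$ and $v=-\min_{k\ge0}\gamma_k$ lie in $[0,B]$, and $u+v\le1$. If $x\ge y$,
\[
\RD_{ED}\le xu+yv=(x-y)u+y(u+v)\le xB+y\min(B,1-B)\le M_K(A,B).
\]
If $x<y$, exchange the roles of $x$ and $y$, and replace $i$ by $K-1-i$.

For the converse, let $i$ attain $M_K(A',B')$, let $x$ and $y$ be the bounds in \eqref{eq:xy} at $A'$, and put $v=\min(B',1-B')$. In both exposure groups, give risk $v$ to category $0$, risk $v+B'$ to $i$ further categories, and risk $0$ to the rest. Let $P_1$ spread mass $x$ evenly over the second group, and let $P_0$ spread mass $y$ evenly over the third. Both put their remaining mass on category $0$. Then $A\le A'$, $B\le B'$ and $\RD_{ED}=xB'+yv=M_K(A',B')$. Now mix each $P_e$, with weight $\lambda\in(0,1)$, with the uniform distribution. This makes all $P_e(k)$ positive and multiplies $A$ and $\RD_{ED}$ by $\lambda$.
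\end{proof}

\section*{Appendix B}

The remaining theorems rest on two lemmas about covariances. Let $X$ and $Y$ have mean zero on a probability space with at most $K$ points, where $K\ge3$. For a nonconstant indicator $V$, put
\[
G(V)=\EE(XV),\qquad d(V)=\EE(Y\mid V=1)-\EE(Y\mid V=0).
\]

\begin{lemma}\label{lem:main}
Suppose $-\underline x\le X\le\bar x$ and $-\underline y\le Y\le\bar y$, and let $0<c\le\min(\bar x\underline y,\underline x\bar y)$. If $G(V)d(V)\le c$ for all $V$, then
\[
\EE(XY)\le c\,\Phi_K\Big(\frac{c}{\bar x\underline y},\frac{c}{\underline x\bar y}\Big).
\]
\end{lemma}

\begin{proof}
The case $Y=0$ is trivial. Otherwise let $y_1>\cdots>y_{n+1}$ be the values of $Y$, so that $1\le n\le K-1$.

\emph{Step 1: level sets.} For $j=1,\ldots,n$, put $V_j=1(Y\ge y_j)$ and
\[
t_j=\EE(V_j),\quad u_j=\EE(Y\mid V_j=1),\quad v_j=-\EE(Y\mid V_j=0),\quad G_j=G(V_j),\quad d_j=u_j+v_j.
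\]
Then $d_j=d(V_j)$, $\bar y\ge u_1>\cdots>u_n>0$ and $0<v_1<\cdots<v_n\le\underline y$. Since $\EE(Y)=0$, we have $t_j=v_j/d_j$. From $Y=y_{n+1}+\sum_j(y_j-y_{j+1})V_j$,
\begin{equation}\label{eq:layer}
\EE(XY)=\sum_{j=1}^nG_j(y_j-y_{j+1}).
\end{equation}
Define $L_j=(y_j+v_j)/d_j$ and $R_j=(u_j-y_{j+1})/d_j$. These lie in $(0,1]$, and
\begin{equation}\label{eq:LR}
(y_j-y_{j+1})/d_j=L_j+R_j-1,\qquad L_1=R_n=1.
\end{equation}
For $j<n$, let $\theta_j=v_j/v_{j+1}$ and $\eta_j=u_{j+1}/u_j$, both in $(0,1)$. Substituting $t_j=v_j/d_j$ gives
\[
y_{j+1}=\frac{t_{j+1}u_{j+1}-t_ju_j}{t_{j+1}-t_j}=\frac{u_{j+1}(1-\theta_j)-v_j(1-\eta_j)}{1-\theta_j\eta_j},
\]
and therefore
\begin{equation}\label{eq:edge}
R_j=\frac{1-\eta_j}{1-\theta_j\eta_j},\qquad L_{j+1}=\frac{1-\theta_j}{1-\theta_j\eta_j},\qquad R_j+L_{j+1}-1=T(\theta_j,\eta_j).
\end{equation}
We also need the partial sums
\begin{equation}\label{eq:tails}
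\begin{aligned}
\sum_{j\le i}t_j(y_j-y_{j+1})&=\EE\{(Y-y_{i+1})^+\}=v_iR_i,\\
\sum_{j\ge l}(1-t_j)(y_j-y_{j+1})&=\EE\{(y_l-Y)^+\}=u_lL_l.
\end{aligned}
\end{equation}

\emph{Step 2: the two ends.} We have $G_j\le c/d_j$, $G_j\le\bar xt_j$ and $G_j\le\underline x(1-t_j)$. Put
\[
f_j=\min(1,\bar xv_j/c),\qquad g_j=\min(1,\underline xu_j/c),
\]
so that $f_j$ is nondecreasing and $g_j$ is nonincreasing. Let $i$ be the largest index such that $i=1$ or $f_i<1$. The terms of \eqref{eq:layer} with $j\le i$ sum to at most $cf_iR_i$. This follows from \eqref{eq:tails} if $f_i<1$, and from \eqref{eq:LR} if $i=1$ and $f_1=1$. If $i=n$, then $\EE(XY)\le c$ and we are done.

Otherwise let $l$ be the smallest index above $i$ such that $l=n$ or $g_l<1$. In the same way, the terms with $j\ge l$ sum to at most $cg_lL_l$. For $i<j<l$ we have $f_j=g_j=1$, and the $j$th term is at most $c(L_j+R_j-1)$. Regrouping gives
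\begin{equation}\label{eq:regroup}
\EE(XY)/c\le1+\sum_{j=i}^{l-1}(f_jR_j+g_{j+1}L_{j+1}-1).
\end{equation}

\emph{Step 3: a single term.} Let $\tilde v_j=\max(v_j,c/\bar x)=v_j/f_j$ and $\tilde u_j=\max(u_j,c/\underline x)=u_j/g_j$. Fix $j$, and put
\[
\tilde\theta_j=\tilde v_j/\tilde v_{j+1},\qquad\tilde\eta_j=\tilde u_{j+1}/\tilde u_j,\qquad f=f_j/f_{j+1},\qquad g=g_{j+1}/g_j.
\]
All four lie in $(0,1]$. Also $f\ge f_j$, $g\ge g_{j+1}$, $\theta_j=f\tilde\theta_j$ and $\eta_j=g\tilde\eta_j$. By \eqref{eq:edge} and the inequality $f+g-1\le fg$, the $j$th term of \eqref{eq:regroup} is at most
\begin{align*}
fR_j+gL_{j+1}-1
&=\frac{f+g-1-fg(\tilde\theta_j+\tilde\eta_j-\tilde\theta_j\tilde\eta_j)}{1-fg\tilde\theta_j\tilde\eta_j}\\
&\le\frac{fg(1-\tilde\theta_j)(1-\tilde\eta_j)}{1-fg\tilde\theta_j\tilde\eta_j}\le T(\tilde\theta_j,\tilde\eta_j).
\end{align*}

\emph{Step 4: summation.} The function $\psi(s,t)=T\{\exp(-s),\exp(-t)\}$ is the harmonic mean of $\tanh(s/2)$ and $\tanh(t/2)$. The harmonic mean and $\tanh$ are concave and nondecreasing for nonnegative arguments, so $\psi$ is concave and nondecreasing on $[0,\infty)^2$. The restriction on $c$ gives $\tilde v_j\in[c/\bar x,\underline y]$ and $\tilde u_j\in[c/\underline x,\bar y]$. Hence, by telescoping,
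\[
\sum_{j=i}^{l-1}\log(1/\tilde\theta_j)\le\log(\bar x\underline y/c),\qquad
\sum_{j=i}^{l-1}\log(1/\tilde\eta_j)\le\log(\underline x\bar y/c).
\]
The sum in \eqref{eq:regroup} has at most $K-2$ terms. Pad it to $K-2$ terms with $\psi(0,0)=0$, and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:arm}
Suppose $X\ge-1$ and $h-1\le Y\le h$, where $0<h<1$.
\begin{enumerate}
\item[\rm(i)] If $\kappa>0$ and $G(V)d(V)\le\kappa$ for all $V$, then $\EE(XY)\le hF_K(\kappa/h)$.
\item[\rm(ii)] If $\mu\in[0,1]$ and $\min\{G(V),d(V)\}\le\mu$ for all $V$, then $\EE(XY)\le\mu(2-\mu)$.
\item[\rm(iii)] If $a,b\in(0,1]$, and $G(V)\le a$ and $d(V)\le b$ for all $V$, then $\EE(XY)\le\Gamma(a,b,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $Y\ne0$, and we keep the notation of Step 1.

(i) We always have $\EE(XY)=\EE\{(1+X)Y\}\le h$, which settles the case $\kappa\ge h$. Otherwise apply Lemma~\ref{lem:main} with $c=\kappa$, $\underline x=1$, $\bar y=h$, $\underline y=1-h$ and $\bar x$ sufficiently large, and use $T(\theta,\eta)\le1-\eta$.

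(ii) If $d_j>\mu$, then $G_j\le\mu$. For every $j$ we have $G_j\le1-t_j\le\mu+(1-\mu)(1-t_j)$. Let $l$ be the first index with $d_l\le\mu$. By \eqref{eq:layer} and \eqref{eq:tails},
\[
\EE(XY)\le\mu(y_1-y_{n+1})+(1-\mu)u_lL_l\le\mu+(1-\mu)\mu,
\]
since $u_lL_l\le d_l$. If there is no such index, the second term is absent.

(iii) Let $\phi(t)=\min\{bt(1-t),(1-h)t,h(1-t)\}$, which is concave on $[0,1]$. A nonconstant indicator $V$ with mean $t$ satisfies
\[
-\EE(YV)=\EE\{Y(1-V)\}=t(1-t)\,d(1-V).
\]
So $-\EE(YV)\le\phi(t)$, and this also holds for constant $V$. Put $a'=\EE(X^+)=\EE(X^-)$; taking $V=1(X>0)$ shows that $a'\le a$. Since $X^-=\int_0^11(X^->s)\,ds$, Jensen's inequality gives $-\EE(X^-Y)\le\phi(a')$. Moreover $Y\le\min(b,h)$, because $y_1=u_1\le d_1\le b$. Therefore
\[
\EE(XY)\le a'\min(b,h)+\phi(a').
\]
The right-hand side is concave in $a'$ and has left derivative zero at $1$. It is thus nondecreasing, and its value at $a$ is $\Gamma(a,b,h)$.
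\end{proof}

Both lemmas hold with $K=\infty$ on any probability space, for integrable $X$. To see this, partition the space into finitely many cells on each of which $Y$ varies by at most $1/N$. Let $X_N$ and $Y_N$ be the conditional expectations given the partition. They inherit the hypotheses, because $G(V)$ and $d(V)$ are unchanged for unions of cells. Also $\EE(X_NY_N)=\EE(XY_N)\to\EE(XY)$. Finally, the formula for $\psi$ in Step 4 and $\tanh x\le x$ show that $\Phi_K\le\Phi_\infty$ and that $\Phi_K\to\Phi_\infty$.

\section*{Appendix C}

We now prove Theorem~\ref{thm:table}, and deduce Theorem~\ref{thm:main} from the same arguments. For $e\in\{0,1\}$, work under $P_e$ with
\begin{equation}\label{eq:XY}
X_e=P_{1-e}(U)/P_e(U)-1,\qquad Y_e=(-1)^e\{m_e(U)-r_e\},
\end{equation}
where the ratio is a density if $U$ is not discrete. These variables have mean zero, $X_e\ge-1$, $h_e-1\le Y_e\le h_e$ and $\EE(X_eY_e)=\Delta_e$. Furthermore,
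\[
G(V)=(-1)^e\RD_{EV},\qquad d(V)=(-1)^e\RD_{VD|e},
\]
and for $e=1$ the signs are removed by replacing $V$ with $1-V$. Conversely, take any positive distributions $P_0$ and $P_1$, and functions $Y_e\in[h_e-1,h_e]$ with mean zero under $P_e$. Through \eqref{eq:XY} they define a confounder that reproduces the table.

\begin{proof}[Proof of Theorem~\ref{thm:table}]
The two bounds follow from \eqref{eq:bias} and parts (i) and (iii) of Lemma~\ref{lem:arm}. Multiplying $Y_0$ and $Y_1$ by a number in $[0,1]$ preserves the hypotheses and multiplies the bias by that number. It is therefore enough to approach the bounds.

\emph{Construction for} (a). Since $F_K\to F_\infty$, we may take $K$ finite. Let $n=K-1$, choose $0<c_e<\min(\kappa_e,h_e)$, and for $j=1,\ldots,n$ define $z_{ej}$ and $w_{ej}$ by
\[
z_{ej}=c_e(h_e/c_e)^{(j-1)/(n-1)},\qquad \sum_{i\ge j}w_{ei}=c_e/z_{ej}.
\]
For each $e$, the $w_{ej}$ are positive and sum to one. With $z_{e0}=0$, summation by parts gives
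\[
\sum_jw_{ej}z_{ej}=\sum_j\frac{c_e}{z_{ej}}(z_{ej}-z_{e,j-1})=h_eF_K(c_e/h_e).
\]
Take the $2n$ categories $(e,j)$, and call those with first coordinate $e$ block $e$. For small $\varepsilon>0$ and $\sigma=\sum_{j=1}^n\varepsilon^j$, set
\[
P_e(e,j)=\varepsilon^j,\qquad P_{1-e}(e,j)=(1-\sigma)w_{ej},\qquad Y_e(e,j)=z_{ej},\qquad Y_e(1-e,j)=-\delta_e,
\]
where $\delta_e=\sum_j\varepsilon^jz_{ej}/(1-\sigma)$. Then $Y_e$ has mean zero under $P_e$, and lies in the required range for small $\varepsilon$. As $\varepsilon\to0$, $\Delta_e\to h_eF_K(c_e/h_e)$.

Fix $e$ and $V=1(U\in S)$. If both $S$ and its complement meet block $1-e$, their probabilities under $P_e$ stay away from zero while $\EE|Y_e|\to0$. Hence $d(V)\to0$. Otherwise, after taking a complement if necessary, $S$ lies in block $e$. If $j$ is the least index in $S$, then
\begin{equation}\label{eq:limits}
d(V)\to z_{ej},\qquad G(V)\to\sum_{(e,i)\in S}w_{ei}\le c_e/z_{ej}.
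\end{equation}
Each of the finitely many products thus has a limit of at most $c_e<\kappa_e$, and the hypothesis holds for small $\varepsilon$. Letting $c_e$ increase to $\min(\kappa_e,h_e)$ approaches \eqref{eq:tableprod}.

\emph{Construction for} (b). Choose $0<a'<a$ and $0<\lambda<1$, and let $\phi_e$ be the function $\phi$ of Lemma~\ref{lem:arm} with $h=h_e$. On three categories, set
\begin{gather*}
P_1=(a',\,1-a'-\varepsilon,\,\varepsilon),\qquad P_0=(\varepsilon,\,1-a'-\varepsilon,\,a'),\\
Y_0=\lambda\Big(\min(b,h_0),\ \frac{\phi_0(a')}{1-a'},\ -\frac{\phi_0(a')}{a'}\Big)-\delta_0.
\end{gather*}
Define $Y_1$ likewise, using $h_1$, $\phi_1$ and $\delta_1$ and reversing the order of the categories. The centring constants $\delta_e$ tend to zero with $\varepsilon$, so $Y_e\in[h_e-1,h_e]$ for small $\varepsilon$. Every $|\RD_{EV}|$ is then at most $a'$. Every $|d(V)|$ tends to $\lambda\min(b,h_e)$ or to $\lambda\phi_e(a')/\{a'(1-a')\}$, and both are below $b$. Finally $\Delta_e\to\lambda\Gamma(a',b,h_e)$. Let $a'\to a$ and $\lambda\to1$.
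\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under Assumption~\ref{as:weak}, \eqref{eq:bias} gives $\RD_{ED}\le\Delta_e$ for some $e$. Suppose that $x\in(0,1]$ bounds the left-hand side of \eqref{eq:prod}, \eqref{eq:min} or \eqref{eq:max}. Lemma~\ref{lem:arm} then gives, respectively,
\[
\RD_{ED}\le h_eF_K(x/h_e)\le F_K(x),\qquad \RD_{ED}\le x(2-x),\qquad \RD_{ED}\le\Gamma(x,x,h_e)\le x^2(2-x).
\]
The first chain uses the concavity of $F_K$ and $F_K(0)=0$. The three functions of $x$ are strictly increasing on $[0,1]$, and the three conditions follow.

For sharpness, fix the desired value $\rho\in(0,1)$ of $\RD_{ED}$, and let $x<1$ be any number above the threshold in question. In each case below we take $Y_1=0$ and obtain $\Delta_0>\rho$. We then put $r_0=1-h_0$, $r_1=r_0+\rho$ and $p=\rho/\Delta_0$. Here $r_1<1$, because $\rho<\Delta_0\le h_0$. By \eqref{eq:bias}, $\Delta=\rho$, so Assumption~\ref{as:weak} holds. Neither $\RD_{EV}$ nor $\RD_{VD|e}$ depends on $p$, and $\RD_{VD|1}=0$.

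For \eqref{eq:prod}, we may take $K$ finite with $F_K(x)>\rho$. Choose $h_0<1$ such that $h_0F_K(x)>\rho$. Use construction (a) with $c_0=h_0x$, and merge block $1$ into a single category, which leaves $K$ categories. For small $\varepsilon$ we have $\Delta_0>\rho$, and by \eqref{eq:limits} all products are below $x$.

For \eqref{eq:min}, use the same distribution with $K=3$, noting that $F_3(x)=x(2-x)$. Now $(z_{01},z_{02})=(h_0x,h_0)$ and $(w_{01},w_{02})=(1-x,x)$. By \eqref{eq:limits}, a subset of block $0$ has either $d(V)\to h_0x$ or $G(V)\to x$, and for its complement both limits are negative. The left-hand side of \eqref{eq:min} therefore has a limit of at most $x$.

For \eqref{eq:max}, use construction (b) with $a=b=h_0=x$, for which $\Gamma(x,x,x)=x^2(2-x)>\rho$.
\end{proof}

\section*{Appendix D}

It remains to treat conditional independence.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
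\emph{The root.} Since $r=r_0+p\,\RD_{ED}$ and $1-r=1-r_1+q\,\RD_{ED}$, both arguments of $\Phi_K$ in \eqref{eq:root} lie in $(0,1)$ for $0<\kappa\le\RD_{ED}$. At $\theta=\exp(-s)$ and $\eta=\exp(-t)$, the partial derivatives of $\psi$ satisfy
\[
\psi_s+\psi_t=\frac{\theta(1-\eta)^2+\eta(1-\theta)^2}{(1-\theta\eta)^2}\le\frac{\theta(1-\eta)+\eta(1-\theta)}{1-\theta\eta}=1-T(\theta,\eta)<1.
\]
For finite $K$, the derivative of the left-hand side of \eqref{eq:root} in $\kappa$ is $\Phi_K-\psi_s-\psi_t>0$. For $K=\infty$ the same holds with $st/(s+t)$ in place of $\psi$, since its partial derivatives sum to $(s^2+t^2)/(s+t)^2<1$. The left-hand side of \eqref{eq:root} tends to zero with $\kappa$, and exceeds $\RD_{ED}$ at $\kappa=\RD_{ED}$. So there is exactly one root.

\emph{The inequality.} Under the marginal distribution of $U$, put $X=\pr(E=1\mid U)-p$ and $Y=\pr(D=1\mid U)-r$. Then $G(V)=pq\,\RD_{EV}$ and $d(V)=\RD_{VD}$. Assumption~\ref{as:strong} gives $\EE(XY)=\mathrm{cov}(E,D)=pq\,\RD_{ED}$. Suppose that all products were at most some $\kappa\in(0,\kappa_K^*)$. Apply Lemma~\ref{lem:main} with $c=pq\kappa$ and $(\underline x,\bar x,\underline y,\bar y)=(p,q,r,1-r)$. It bounds $\RD_{ED}$ by the left-hand side of \eqref{eq:root} at $\kappa$, which is less than $\RD_{ED}$. This contradiction proves \eqref{eq:exact}.

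\emph{The construction.} Fix $\kappa\in(\kappa_K^*,\RD_{ED})$, and put $c=pq\kappa$, $\theta_*=c/(qr)$ and $\eta_*=c/\{p(1-r)\}$. Then $\kappa\Phi_K(\theta_*,\eta_*)>\RD_{ED}$. If $K=\infty$, replace it by a finite $K$ for which this still holds. By continuity, $\kappa\Phi_K(\theta_*^\lambda,\eta_*^\lambda)=\RD_{ED}$ for some $\lambda\in(0,1)$. Put $\theta=\theta_*^{\lambda/(K-2)}$, $\eta=\eta_*^{\lambda/(K-2)}$ and $n=K-1$. Because $\lambda<1$, we can choose geometric sequences with
\[
c/q<v_1<\cdots<v_n<r,\qquad 1-r>u_1>\cdots>u_n>c/p,
\]
where $v_j/v_{j+1}=\theta$ and $u_{j+1}/u_j=\eta$.

Let $d_j=u_j+v_j$ and $t_j=v_j/d_j$, with $t_0=0$ and $t_K=1$; the $t_j$ are increasing. Let $H$ and $J$ be the piecewise linear functions on $[0,1]$, with knots $t_j$, that vanish at $0$ and $1$ and satisfy
\[
H(t_j)=t_ju_j=(1-t_j)v_j,\qquad J(t_j)=\frac{c}{d_j}=t_j\frac{c}{v_j}=(1-t_j)\frac{c}{u_j}\qquad(j=1,\ldots,n).
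\]
Write $y_j$ and $x_j$ for the slopes of $H$ and $J$ on $(t_{j-1},t_j)$.

Identities \eqref{eq:LR} and \eqref{eq:edge} are algebraic and do not require the $y_j$ to be ordered. They show that $(y_j-y_{j+1})/d_j$ equals $R_1$ for $j=1$, $L_n$ for $j=n$, and $T(\theta,\eta)$ otherwise. All of these are positive, so the $y_j$ decrease from $u_1<1-r$ to $-v_n>-r$. The same argument applies to $J$, with $(c/v_j,c/u_j)$ in place of $(u_j,v_j)$. Hence the $x_j$ decrease from $c/v_1<q$ to $-c/u_n>-p$.

We can therefore define a distribution by
\[
\pr(U=j)=t_j-t_{j-1},\qquad\pr(E=1\mid U=j)=p+x_j,\qquad\pr(D=1\mid U=j)=r+y_j
\]
for $j=1,\ldots,K$, with $E$ and $D$ independent given $U$. Its margins are $p$ and $r$. By \eqref{eq:layer}--\eqref{eq:edge},
\[
\mathrm{cov}(E,D)=c\sum_{j=1}^n(L_j+R_j-1)=c\{1+(K-2)T(\theta,\eta)\}=pq\,\RD_{ED}.
\]
Thus it reproduces the table.

\emph{All dichotomizations.} Let $V$ be any dichotomization with $G(V)d(V)>0$. After taking a complement if necessary, both factors are positive; let $t=\EE(V)$. Because the slopes decrease, $\EE(XV)\le J(t)$ and $\EE(YV)\le H(t)$. Hence
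\[
G(V)d(V)\le\frac{J(t)H(t)}{t(1-t)}.
\]
Put $z=t/(1-t)$. On each interval $[t_{j-1},t_j]$ with $j\le n$, both $J(t)/(1-t)$ and $H(t)/(1-t)$ are increasing affine functions of $z$. Their product is convex in $z$ and equals $cz$ at both endpoints, so it is at most $cz$ in between. On $[t_n,1)$ the product is constant, and so is again at most $cz$. It follows that $J(t)H(t)\le ct(1-t)$ for all $t$.

Therefore $\RD_{EV}\RD_{VD}\le\kappa$ for every $V$. Letting $\kappa$ decrease to $\kappa_K^*$ completes the proof.
\end{proof}

\end{document}
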